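\documentclass[a4paper,fleqn,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Sph}{\mathbf{S}}
\newcommand{\ty}{\mathfrak{t}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Curvature of Manifolds of Projective Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
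\maketitle

\begin{abstract}
The Tyler regular projective shapes of $k$ landmarks in $\RP^d$ form a manifold, on which Hotz, Kelma and Kent defined a Riemannian metric invariant under relabeling. We determine how strongly this metric is curved. If $k$ and $d+1$ are relatively prime and $k>2d+2$, the largest and smallest sectional curvatures are $\pm2kH_d+O(d)$, where $H_d=1+\frac12+\dots+\frac1d$, and the injectivity radius is of exact order $(kH_d)^{-1/2}$. The other relatively prime cases follow by duality. If moreover $k>6(d+1)$, every invariant metric has curvatures of both signs, and no invariant metric within a fixed bi-Lipschitz factor of the given one improves the order of the largest curvature or of the injectivity radius. If $k>4$ and $k$ has a common divisor with $d+1$, the curvature is unbounded below. The metric then has no $C^2$ extension to all Tyler standardizable shapes, which answers a question of Hotz, Kelma and Kent.
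\end{abstract}

\section{Introduction}

An uncalibrated camera records a configuration of $k$ landmarks in $\RP^d$ only up to a projective transformation. The resulting space of projective shapes is not Hausdorff, so statistical methods have to work on a part of it. Hotz, Kelma and Kent \cite{HKK} showed that the Tyler regular shapes of Kent and Mardia \cite{KM} form a Hausdorff manifold $\ty_d^k$. They equipped it with a Riemannian metric $g_T$ that treats all landmarks alike; we call it the \emph{Tyler metric}.

The usual sufficient condition for a mean on a Riemannian manifold to be unique involves an upper bound for the curvature and a lower bound for the injectivity radius \cite{Afs}. For similarity shapes the curvature is known and positive \cite{KBCL}, and affine shapes of full rank form a Grassmannian, whose curvature is non-negative. For the Tyler metric, three questions arise:
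\begin{enumerate}[label=(\alph*)]
\item How large are its curvature and its injectivity radius?
\item Can another metric which is invariant under relabeling do better?
\item Does it extend to the splittable shapes which admit a Tyler standardization?
\end{enumerate}
The last question is raised in \cite[Section~8]{HKK}.

Suppose first that $k$ and $d+1$ are relatively prime and, as we may by duality, that $k>2d+2$. We prove that all sectional curvatures satisfy
\begin{equation*}
|K|\le 2k\Bigl(1+\frac12+\dots+\frac1d\Bigr)+4=2kH_d+4,
\end{equation*}
and we construct a shape at which both signs are attained up to $O(d)$. This gives the asymptotic values of both extremes as $k\to\infty$, uniformly in $d$. The injectivity radius lies between two absolute multiples of $(kH_d)^{-1/2}$.

Concerning (b), let in addition $k>6(d+1)$. Then no invariant metric on $\ty_d^k$ is non-negatively or non-positively curved. Further, every invariant metric within a fixed bi-Lipschitz factor of $g_T$ has curvature at least of order $kH_d$ somewhere, and injectivity radius at most of order $(kH_d)^{-1/2}$. Hence such a change of metric cannot even remove the logarithmic factor $H_d$.

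Question (c) only arises if $k$ and $d+1$ have a common divisor. Apart from the one-dimensional case $d=1$, $k=4$, the curvature is then unbounded, and there is no $C^2$ extension.

Section~\ref{notation} fixes the notation, Section~\ref{line} treats landmarks on a line, and Section~\ref{previous} describes earlier work. The curvature is bounded in Section~\ref{bounds}, and the extremal shape is constructed in Section~\ref{chain}. Section~\ref{invariant} deals with general invariant metrics and the injectivity radius, and Section~\ref{split} with question (c).

\section{Preliminaries and notation}\label{notation}

Let $d\ge1$ and $k\ge d+3$, and put
\begin{equation*}
r=d+1,\qquad \tau=\frac rk,\qquad H_d=\sum_{j=1}^d\frac1j,\qquad \Lambda=2kH_d .
\end{equation*}
We write $|\cdot|$ for the Euclidean or Hermitian norm of a vector or matrix, and $e_1,\dots,e_r$ for the standard basis of $\R^r$. For a metric $g$ we denote by $K_{\max}(g)$, $K_{\min}(g)$ and $\inj(g)$ the extreme sectional curvatures and the injectivity radius. See \cite{dC} for the standard facts of Riemannian geometry used below.

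A configuration is a matrix $P\in\R^{k\times r}$ with non-zero rows $x_1^t,\dots,x_k^t$. Its shape is its class under rescaling of the rows and right-multiplication by invertible matrices. Let $P_I$ consist of the rows with labels in $I$. We call $P$ \emph{Tyler regular} if $\tau|I|<\rk P_I$ for all non-empty $I\subsetneq\{1,\dots,k\}$, and \emph{standardized} if
\begin{equation*}
P^tP=\Id_r\qquad\text{and}\qquad|x_i|^2=\tau\quad\text{for all }i .
\end{equation*}
Every Tyler regular shape has a standardized representative, which is unique up to the signs of the rows and right-multiplication by an orthogonal matrix \cite{Tyl,KM}.

For standardized $P$ put $u_i=x_i/\sqrt\tau$, $\Pi=PP^t$ and $S_I=\sum_{i\in I}x_ix_i^t$. The eigenvalues of $S_I$ lie in $[0,1]$, and
\begin{equation}\label{cut}
\tr S_I=\tau|I|,\qquad \tr\bigl(S_I(\Id-S_I)\bigr)=\sum_{i\in I,\ l\notin I}\Pi_{il}^2 .
\end{equation}
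Thus $\tau|I|\le\rk P_I$, with equality exactly when the last sum vanishes. So $P$ is Tyler regular if and only if $\Pi$ is \emph{indecomposable}, i.e., not block diagonal for any partition of the labels into two non-empty sets.

Let $M$ be the manifold of standardized Tyler regular configurations, with the metric induced by $\R^{k\times r}$. The Tyler metric is the metric for which the projection $\pi:M\to\ty_d^k$ is a Riemannian submersion. A matrix $X$ with rows $\xi_i^t$ is a horizontal tangent vector at $P$ if and only if
\begin{equation}\label{horizontal}
P^tX=0\qquad\text{and}\qquad \xi_i\perp x_i\quad\text{for all }i .
\end{equation}
Equivalently, let $N=\{PP^t:P\in M\}$ carry the metric $\frac12|d\Pi|^2$. Then $N\to\ty_d^k$ is a Riemannian covering, with deck transformations $\Pi\mapsto D\Pi D$ for diagonal sign matrices $D$.

The map $\Pi\mapsto\Id_k-\Pi$ induces an isometry $\ty_d^k\to\ty_{k-d-2}^k$ which commutes with relabeling. Results for $k\ge2r$ therefore carry over to $k<2r$ with $d$ replaced by $k-d-2$.

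If $k$ and $r$ are relatively prime, $\tau|I|$ is never an integer for $0<|I|<k$. All standardized configurations are then Tyler regular, and $M$ is compact. For $j=1,\dots,d$ we define in this case
\begin{equation*}
n_j=\lfloor j/\tau\rfloor,\qquad a_j=j-n_j\tau,\qquad b_j=\tau-a_j,\qquad \rho_j=\frac1{a_j}+\frac1{b_j} .
\end{equation*}
As $ka_j$ is the remainder of $jk$ modulo $r$, both $(ka_j)_j$ and $(kb_j)_j$ are permutations of $1,\dots,d$. Hence
\begin{equation}\label{rho}
\sum_{j=1}^d\rho_j=\Lambda\qquad\text{and}\qquad\rho_j\ge\frac4\tau .
\end{equation}
This is the origin of the harmonic number.

\begin{lemma}\label{fraction}
If $\eta_1,\dots,\eta_n\in[0,1]$ and $\sum_i\eta_i$ has fractional part $\theta$, then $\sum_i\eta_i(1-\eta_i)\ge\theta(1-\theta)$.
\end{lemma}

\begin{proof}
The left side is concave on the polytope of points of $[0,1]^n$ with the given sum. Its minimum is taken at a vertex, and a vertex has at most one coordinate outside $\{0,1\}$.
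\end{proof}

\section{The case $d=1$}\label{line}

Write $x_i=\sqrt{2/k}\,\bigl(\cos\frac{\varphi_i}2,\sin\frac{\varphi_i}2\bigr)^t$. The configuration is standardized if and only if
\begin{equation*}
\sum_i\cos\varphi_i=\sum_i\sin\varphi_i=0 ,
\end{equation*}
and the metric is $\frac1{2k}\sum_id\varphi_i^2$. So $\ty_1^k$ is the space of equilateral planar $k$-gons which do not lie on a line, up to congruence. The rotations split off locally as a flat factor.

For even $k$ a polygon can degenerate into a line. For odd $k$ it can only come close to this. Take one angle equal to $0$ and two clusters of $(k-1)/2$ angles equal to $\alpha$ and $-\alpha$, where $\cos\alpha=-1/(k-1)$. At this point the normal vectors $(\sin\varphi_i)_i$ and $(\cos\varphi_i)_i$ are orthogonal in $\R^k$, of squared lengths $k(k-2)/(k-1)$ and $k/(k-1)$. Every variation of the angles of one cluster with sum zero is horizontal. For a plane spanned by two such variations, the Gauss equation gives
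\begin{equation}\label{d1}
K=\frac2{(k-1)(k-2)}\pm\frac{2k(k-2)}{k-1} .
\end{equation}
The sign is negative if they belong to different clusters. It is positive if they belong to the same cluster, which needs $k\ge7$.

Thus curvatures close to $\pm2k=\pm\Lambda$ occur at a shape which almost splits. In higher dimensions, a shape can almost split in $d$ places at once, and we will see that the effects add up.

\section{Previous approaches}\label{previous}

Mardia and Patrangenaru \cite{MP} single out $d+2$ landmarks in general position and obtain the shape space $(\RP^d)^{k-d-2}$. Its product metric is non-negatively curved, but the construction depends on the labels. The Tyler metric does not depend on them. Its curvature and injectivity radius are not examined in \cite{HKK}, and we are not aware of earlier sharp estimates for either.

Up to scale, standardized configurations are the \emph{unit norm tight frames} of signal processing. Dykema and Strawn \cite{DS} established the manifold structure of $M$ and $N$ and the duality $\Pi\mapsto\Id_k-\Pi$. They also found that $N$ is a surface of genus $25$ for $d=1$, $k=5$, which forces some negative curvature in that case. Cahill, Mixon and Strawn \cite{CMS} proved that the space of standardized configurations is connected; for recent work on the topology see \cite{BKNS}. Curvature bounds for configurations of unit vectors modulo orthogonal transformations, without the condition on $P^tP$, are given by Bisson, Loiseaux and Pennec \cite{BLP}. It is that condition which produces the main term here.

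The closest quantitative result is due to Casazza, Fickus and Mixon \cite[Theorem~5]{CFM}. To analyze a descent algorithm, they bound the quadratic form of Lemma~\ref{energy} from below by cutting the spectrum at its largest gap. We use all gaps at once, as in the cutset inequality of Nash-Williams \cite{NW} for electrical networks; the $\rho_j$ act as resistances in series.

Our examples start from known constructions. The configuration in Section~\ref{chain} is built by the plane-by-plane method for projections with prescribed diagonal, cf.\ \cite{Kad,LM}. The base point in Section~\ref{invariant} is the ``spectral tetris'' frame of \cite{CFMWZ}.

\section{Bounds for the curvature}\label{bounds}

\emph{In Sections~\ref{bounds}--\ref{invariant}, $k$ and $r$ are relatively prime and $k>2r$.} In particular, $\tau<\frac12$ and $\Lambda\ge2k\ge10$.

Let $\Sph\subset\R^{k\times r}$ be the product of the $k$ spheres $|x_i|^2=\tau$. For a symmetric $r\times r$ matrix $B$, let $\nu_B$ be the gradient on $\Sph$ of the function $\frac12\tr(PBP^t)$. It is the orthogonal projection of $PB$ to the tangent space of $\Sph$, so
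\begin{equation}\label{nu}
|\nu_B|^2=\min_{V\text{ diagonal}}|PB-VP|^2=\tau\sum_i\bigl(u_i^tB^2u_i-(u_i^tBu_i)^2\bigr).
\end{equation}
The manifold $M$ is the common zero set in $\Sph$ of these functions for traceless $B$.

\begin{lemma}\label{energy}
Let $P\in M$, let $B$ have eigenvalues $\beta_1\le\dots\le\beta_r$, and put $\delta_j=\beta_{j+1}-\beta_j$. Then
\begin{equation*}
|\nu_B|^2\ge\sum_{j=1}^d\frac{\delta_j^2}{\rho_j},\qquad\text{and hence}\qquad\beta_r-\beta_1\le\sqrt\Lambda\,|\nu_B| .
\end{equation*}
\end{lemma}

\begin{proof}
Let $E_j$ project onto the first $j$ vectors of an orthonormal eigenbasis. Then $B=\beta_1\Id+\sum_j\delta_j(\Id-E_j)$. With $\eta_{ij}=u_i^tE_ju_i\in[0,1]$ we have
\begin{equation*}
u_i^tB^2u_i-(u_i^tBu_i)^2=\sum_{j,l}\delta_j\delta_l\,\eta_{i,\min(j,l)}\bigl(1-\eta_{i,\max(j,l)}\bigr)\ge\sum_j\delta_j^2\,\eta_{ij}(1-\eta_{ij}).
\end{equation*}
The sum $\sum_i\eta_{ij}=j/\tau$ has fractional part $a_j/\tau$. Lemma~\ref{fraction} therefore gives $\tau\sum_i\eta_{ij}(1-\eta_{ij})\ge a_jb_j/\tau=1/\rho_j$. The second claim follows from the Cauchy--Schwarz inequality and \eqref{rho}.
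\end{proof}

In particular, $B\mapsto\nu_B$ is an isomorphism from the traceless symmetric matrices onto the normal space of $M$ in $\Sph$. Let $\II$ be the second fundamental form of $M$ in $\Sph$. Its component along $\nu_B$ is minus the Hessian on $\Sph$ of $\frac12\tr(PBP^t)$. Differentiating along great circles, we find for a tangent vector $X$ with rows $\xi_i^t$ that
\begin{equation}\label{second}
\langle\II(X,X),\nu_B\rangle=\sum_i\bigl(|\xi_i|^2\,u_i^tBu_i-\xi_i^tB\xi_i\bigr).
\end{equation}
The right side is at most $(\beta_r-\beta_1)|X|^2$ in absolute value. So Lemma~\ref{energy} yields
\begin{equation}\label{IIbound}
|\II(X,X)|^2\le\Lambda\qquad\text{for }|X|=1 .
\end{equation}

Let $X,Y$ be orthonormal and horizontal, with rows $\xi_i^t,\zeta_i^t$. Put $Z=(X+\iu Y)/\sqrt2$, extend $\II$ complex bilinearly, and define
\begin{equation*}
h=\tfrac12\bigl(\II(X,X)+\II(Y,Y)\bigr),\qquad q=\II(Z,Z)=\tfrac12\bigl(\II(X,X)-\II(Y,Y)\bigr)+\iu\,\II(X,Y).
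\end{equation*}
Then $|h|^2-|q|^2=\langle\II(X,X),\II(Y,Y)\rangle-|\II(X,Y)|^2$. The connection form $P^tdP$ has exterior derivative $X^tY-Y^tX$ on $X,Y$. By the formulas of Gauss and O'Neill, the corresponding plane in $\ty_d^k$ has curvature
\begin{equation}\label{K}
K=\frac1\tau\sum_i|\xi_i\wedge\zeta_i|^2+|h|^2-|q|^2+\frac34\,|X^tY-Y^tX|^2 .
\end{equation}
The first term is the curvature of $\Sph$, and the last one lies in $[0,3]$.

\begin{theorem}\label{upper}
If $k>2r$ is relatively prime to $r$, all sectional curvatures of the Tyler metric satisfy $-\Lambda-4\le K\le\Lambda+3$.
\end{theorem}

\begin{proof}
For the upper bound, we show that the first term of \eqref{K} is offset by a loss in $|h|^2$. The matrix $G=\frac12(X^tX+Y^tY)$ is positive semi-definite of trace $1$. Let $\lambda$ be its largest eigenvalue. Summing $|v\wedge w|^2$ over all unordered pairs among the $2k$ vectors $\xi_i,\zeta_i$ gives $2(1-\tr G^2)$. Hence
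\begin{equation*}
\sum_i|\xi_i\wedge\zeta_i|^2\le2(1-\lambda^2).
\end{equation*}
In the proof of Lemma~\ref{energy}, the projection $\Id-E_d$ has rank one. Thus \eqref{second} gives, for every $B$,
\begin{equation*}
-\langle h,\nu_B\rangle\le\tr(GB)-\beta_1\le\delta_1+\dots+\delta_{d-1}+\lambda\delta_d\le\bigl(\Lambda-(1-\lambda^2)\rho_d\bigr)^{1/2}|\nu_B| .
\end{equation*}
Choosing $\nu_B=-h$ and using \eqref{rho}, we get $|h|^2\le\Lambda-4(1-\lambda^2)/\tau$. So $K\le\Lambda+3$.

For the lower bound it suffices to show $|q|^2\le\Lambda+4$. For symmetric $A$, let $\Phi(A)$ be the normal vector with $\langle\Phi(A),\nu_B\rangle=\tr(AB)$ for all traceless symmetric $B$. We extend $\Phi$ and $\nu$ complex linearly. The vectors $\Phi_i=\Phi(u_iu_i^t)$ satisfy $|\Phi_i-\Phi_l|^2\le\Lambda$ by Lemma~\ref{energy}. For $c_i\in\C$ with $\sum_ic_i=0$ and $\sum_i|c_i|\le1$, it follows that
\begin{equation}\label{balanced}
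\Bigl|\sum_ic_i\Phi_i\Bigr|^2=\frac12\sum_{i,l}\operatorname{Re}(c_i\bar c_l)\Bigl(\frac\Lambda2-|\Phi_i-\Phi_l|^2\Bigr)\le\frac\Lambda4 .
\end{equation}
Let $z_i^t$ be the rows of $Z$ and put $A=\sum_iz_iz_i^t$, without complex conjugation. Then $\sum_i|z_i|^2=1$, $\tr A=0$ and $|A|\le1$. By \eqref{second},
\begin{equation*}
q=\sum_i(z_i^tz_i)\,\Phi_i-\Phi(A),
\end{equation*}
and \eqref{balanced} applies to the sum. Polarizing \eqref{nu} gives $\langle\nu_A,\nu_B\rangle=\tr(AB)-\sum_i(x_i^tAx_i)(u_i^tBu_i)$, that is,
\begin{equation*}
\Phi(A)-\nu_A=\sum_i(x_i^tAx_i)\,\Phi_i .
\end{equation*}
Here \eqref{balanced} applies again, as $\sum_ix_i^tAx_i=\tr A=0$ and $\sum_i|x_i^tAx_i|\le\sum_{i,l}|x_i^tz_l|^2=1$. The Hermitian product of $\Phi(A)$ and $\nu_A$ equals $|A|^2$, so
\begin{equation*}
|\Phi(A)|^2\le|\Phi(A)-\nu_A|^2+2|A|^2\le\frac\Lambda4+2 .
\end{equation*}
Altogether, $|q|^2\le2\cdot\frac\Lambda4+2\bigl(\frac\Lambda4+2\bigr)=\Lambda+4$.
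\end{proof}

\section{A chain of clusters}\label{chain}

We now generalize the shape of Section~\ref{line}. It will have $r$ clusters of coinciding landmarks, with one further landmark between consecutive clusters. For $j=1,\dots,d$ define $c_j>0$ and unit vectors $f_1,\dots,f_r$ by
\begin{equation*}
c_j^2=\frac{a_jb_j}{(1-a_j)(1-b_j)}=\frac{a_jb_j}{1-\tau+a_jb_j}<\frac19,\qquad f_1=e_1,\qquad f_{j+1}=c_jf_j+\sqrt{1-c_j^2}\;e_{j+1}.
\end{equation*}
On the plane $\lin(f_j,e_{j+1})$, the matrix $(1-a_j)f_jf_j^t+(1-b_j)f_{j+1}f_{j+1}^t$ has trace $2-\tau$ and determinant $1-\tau$. Its eigenvalues there are $1$ and $1-\tau$. So there is a vector $s_j$ with $|s_j|^2=\tau$ and
\begin{equation*}
(1-a_j)f_jf_j^t+s_js_j^t+(1-b_j)f_{j+1}f_{j+1}^t=f_jf_j^t+e_{j+1}e_{j+1}^t .
\end{equation*}
The \emph{chain} is the configuration with $x_{n_j+1}=s_j$ for $j=1,\dots,d$, and with $x_i=\sqrt\tau f_j$ on the $j$-th of the $r$ remaining intervals of labels. The first and the last cluster each have $\lfloor k/r\rfloor\ge2$ landmarks.

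Let $Q_j$ be the projection onto $\lin(e_1,\dots,e_j)$. The squared norms in the $j$-th cluster sum to $1-a_j-b_{j-1}$, where $b_0=a_r=0$. By induction on $j$,
\begin{equation}\label{partial}
S_j^-:=\sum_{i\le n_j}x_ix_i^t=Q_j-a_jf_jf_j^t,\qquad S_j^+:=\sum_{i\le n_j+1}x_ix_i^t=Q_{j+1}-(1-b_j)f_{j+1}f_{j+1}^t .
\end{equation}
Adding the last cluster to $S_d^+$ gives $\Id_r$, so the chain is standardized. It nearly attains equality in Lemma~\ref{energy}.

\begin{lemma}\label{test}
At the chain there are a symmetric matrix $B$ and a unit vector $v\perp f_r$ such that $|\nu_B|^2\le\Lambda+9(d-1)$ and
\begin{equation*}
e_1^tBe_1\ge\Lambda-\tfrac94,\qquad v^tBv\ge\Lambda-2,\qquad f_r^tBf_r\le\tfrac94,\qquad e_r^tBe_r\le2 .
\end{equation*}
If $d\ge2$, then also $w^tBw\le\rho_d+2$ for all unit vectors $w\in\lin(e_d,e_r)$.
\end{lemma}

\begin{proof}
Put $T_j=S_j^-/a_j+S_j^+/b_j$, $T_j'=\rho_j\Id-T_j$ and
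\begin{equation*}
B=\sum_jT_j=\Lambda\Id-\sum_jT_j' .
\end{equation*}
Let $v\in\lin(e_1,e_2)$ be a unit vector orthogonal to $f_2$. By \eqref{partial}, both $T_j$ and $T_j'$ are positive semi-definite, with ranges in $\lin(e_1,\dots,e_{j+1})$ and $\lin(f_j,e_{j+1},\dots,e_r)$, respectively. Substituting the value of $c_j$ gives
\begin{equation*}
f_{j+1}^tT_jf_{j+1}=\frac1{1-b_j},\qquad f_j^tT_j'f_j=e_{j+1}^tT_je_{j+1}=\frac1{1-a_j},\qquad v^tT_1'v=\frac1{1-b_1}.
\end{equation*}
All these numbers are less than $2$. For $j\le l$ we have $Q_jf_l=c_j\cdots c_{l-1}f_j$. In particular $v\perp f_r$, and
\begin{equation*}
Q_jT_l'Q_j=\frac{(c_j\cdots c_{l-1})^2}{1-a_l}\,f_jf_j^t\qquad\text{for }j\le l\le d .
\end{equation*}
Consequently $v^tT_l'v=0$ for $l\ge2$, and
\begin{equation}\label{decay}
e_1^tT_l'e_1\le2\cdot9^{1-l},\qquad f_r^tT_jf_r\le2\cdot9^{j-d},\qquad\tr(T_jT_l')\le4\cdot9^{j+1-l}\quad(j<l).
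\end{equation}
Summation gives the bounds for $e_1$, $v$ and $f_r$. Only $T_d$ contributes to $e_r^tBe_r$. Only $T_{d-1}$ and $T_d$ contribute to $w^tBw$, by at most $2$ and $\rho_d$.

It remains to bound $|\nu_B|$. Let $J_n$ be the diagonal $k\times k$ matrix with $n$ ones followed by zeros, and let $V=\sum_j(J_{n_j}/a_j+J_{n_j+1}/b_j)$. Then $B=P^tVP$, so \eqref{nu} gives
\begin{equation*}
|\nu_B|^2\le|PB-VP|^2=\tr(P^tV^2P)-\tr B^2 .
\end{equation*}
We expand the right side using $J_nJ_m=J_{\min(n,m)}$. The terms involving a single index $j$ add up to
\begin{equation*}
\frac{\tr\bigl(S_j^-(\Id-S_j^-)\bigr)}{a_j^2}+\frac{2\tr\bigl(S_j^-(\Id-S_j^+)\bigr)}{a_jb_j}+\frac{\tr\bigl(S_j^+(\Id-S_j^+)\bigr)}{b_j^2}=\frac{1-a_j}{a_j}+2+\frac{1-b_j}{b_j}=\rho_j .
\end{equation*}
The other terms add up to $2\sum_{j<l}\tr(T_jT_l')$, which is at most $9(d-1)$ by \eqref{decay}.
\end{proof}

\begin{theorem}\label{main}
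If $k>2(d+1)$ is relatively prime to $d+1$, then
\begin{align*}
2kH_d-63d&\le K_{\max}(g_T)\le2kH_d+3,\\
2kH_d-18d&\le-K_{\min}(g_T)\le2kH_d+4 .
\end{align*}
Both lower bounds are attained or exceeded at the chain. For $k>3(d+1)$, the constant $63$ may be replaced by $9$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{upper}. We work at the chain, with $B$ from Lemma~\ref{test}. Let $y\in\R^k$ be a unit vector with sum zero supported on the $j$-th cluster, and let $w\perp f_j$ be a unit vector. By \eqref{horizontal} and \eqref{second}, $yw^t$ is a horizontal unit vector with
\begin{equation}\label{spread}
\langle\II(yw^t,yw^t),\nu_B\rangle=f_j^tBf_j-w^tBw .
\end{equation}
Moreover, $\II(yw^t,yw^t)$ does not depend on $y$.

Let $X=ye_r^t$ be supported on the first cluster and $Y=y'v^t$ on the last. Then \eqref{spread} is at least $\Lambda-\frac{17}4$ for $X$, and at most $-(\Lambda-\frac{17}4)$ for $Y$. From $s^2/t\ge2s-t$ for $t>0$ we get
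\begin{equation*}
\frac{(\Lambda-17/4)^2}{\Lambda+9(d-1)}\ge\Lambda-9d .
\end{equation*}
So the components of $\II(X,X)$ and $\II(Y,Y)$ along $\nu_B$ point in opposite directions and have squared length at least $\Lambda-9d$. By \eqref{IIbound}, the components orthogonal to $\nu_B$ have squared length at most $9d$. Since $X$ and $Y$ occupy different rows, $\II(X,Y)$ vanishes, as do the first and last terms of \eqref{K}. Hence
\begin{equation*}
K=\langle\II(X,X),\II(Y,Y)\rangle\le-\Lambda+18d .
\end{equation*}

If $k>3r$, the first cluster has at least three landmarks, so the vectors $ye_r^t$ fill at least a plane. The form $\II$ is constant on its unit circle. Thus $q=0$ and $K\ge|\II(X,X)|^2\ge\Lambda-9d$.

If $k<3r$ and $d\ge2$, fix $y$ and take the plane of all $yw^t$ with $w\in\lin(e_d,e_r)$. Now $\rho_d\le k(1+\frac1d)\le6d$ and $\Lambda\ge3k\ge6d+9$. So \eqref{spread} is at least $\Lambda-\frac{17}4-6d>0$ on the unit circle of this plane, and as above $|h|^2\ge\Lambda-21d$. The four vectors $h\pm\operatorname{Re}q$ and $h\pm\operatorname{Im}q$ are values of $\II$ on unit vectors. Hence \eqref{IIbound} gives $|q|^2\le2(\Lambda-|h|^2)$, and $K\ge3|h|^2-2\Lambda\ge\Lambda-63d$.

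In the remaining case $d=1$, $k=5$, Theorem~\ref{upper} already gives $K\ge-14>\Lambda-63$.
\end{proof}

Since $d/\Lambda\le\min\{d/(2k),1/(4H_d)\}$, the relative errors in Theorem~\ref{main} tend to zero as $k\to\infty$, uniformly in $d$.

\begin{example}
For $d=1$ the chain is the shape of Section~\ref{line}, so the values \eqref{d1} are extremal up to a bounded error. For general $d$, rescale the metric so that the landmarks are unit vectors, which multiplies curvatures by $\tau$. The configuration space $(\RP^d)^k$ then has curvatures in $[0,1]$. The extreme curvatures of $\ty_d^k$ tend to $\pm2(d+1)H_d$ as $k\to\infty$ through values relatively prime to $d+1$. The limits are $\pm4$, $\pm9$ and $\pm\frac{44}3$ for $d=1,2,3$.
\end{example}

\section{Invariant metrics and the injectivity radius}\label{invariant}

We call a smooth Riemannian metric on $\ty_d^k$ \emph{invariant} if all relabelings are isometries. Certain curves and surfaces are totally geodesic for all such metrics at once.

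A \emph{pattern} divides the labels into single labels and ordered pairs. It assigns an axis $j\in\{1,\dots,r\}$ to each single label, and two distinct axes $(j,l)$ to each pair. Let $F\subset M$ consist of the configurations in which each single landmark is $\pm\sqrt\tau e_j$ and each pair is
\begin{equation*}
\sqrt\tau\,(\cos\varphi\,e_j+\sin\varphi\,e_l),\qquad\sqrt\tau\,(\cos\varphi\,e_j-\sin\varphi\,e_l)
\end{equation*}
for some angle $\varphi$. We say that the pair puts the \emph{masses} $2\tau\cos^2\varphi$ and $2\tau\sin^2\varphi$ on its axes, while a single landmark puts mass $\tau$ on its axis. A matrix of this form is standardized exactly when every axis has total mass $1$.

\begin{lemma}\label{geodesic}
For every pattern and every invariant metric $g$, the components of $F$ are horizontal submanifolds of $M$, and $\pi$ immerses them totally geodesically in $(\ty_d^k,g)$.
\end{lemma}

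\begin{proof}
For each axis $j$ define a map $\sigma_j:M\to M$ as follows. First change the sign of column $j$. Then negate the single rows with axis $j$, swap the two rows of each pair with second axis $j$, and swap and negate those of each pair with first axis $j$. The common fixed set of $\sigma_1,\dots,\sigma_r$ is $F$.

Each $\sigma_j$ covers a relabeling, so it is an isometry of the metric $\pi^*g+|P^tdP|^2$ on $M$. The components of $F$ are therefore totally geodesic for this metric. It makes $\pi$ a Riemannian submersion onto $(\ty_d^k,g)$ with horizontal spaces \eqref{horizontal}. If $X$ is tangent to $F$, then $P^tX$ is both diagonal and antisymmetric, so $X$ is horizontal. Finally, horizontal geodesics project to geodesics.
\end{proof}

In the \emph{tetris configuration} \cite{CFMWZ}, the labels $n_j+1,n_j+2$ form the $j$-th pair, for $j=1,\dots,d$. It has axes $(j,j+1)$ and masses $a_j$ and $2\tau-a_j$. The labels before the first pair are single with axis $1$. Those following the $j$-th pair, up to the next pair, are single with axis $j+1$. Since $n_j\tau+a_j=j$, each axis has mass $1$. Note that the labels $1$ and $2$ are single.

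\begin{lemma}\label{shortcut}
Let $d\ge3$. There is a horizontal curve $\gamma(y)$ in $M$, defined for $y^2\le1/(2k)$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Up to parametrization, $\pi\circ\gamma$ is a geodesic of every invariant metric.
\item $\frac18\Lambda y^2\le|\gamma'(y)|^2\le2+\Lambda y^2$.
\item For $y\ge0$, the points $\gamma(y)$ and $\gamma(-y)$ are joined in $M$ by a path of length at most $5y$, which depends continuously on $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Exactly $\lceil d/2\rceil$ indices $j$ satisfy $a_j\le\tau/2$. Let $m$ be the largest of them. Then $m\ge2$ and
\begin{equation}\label{half}
\sum_{j\le m}\frac1{a_j}\ge kH_{\lceil d/2\rceil}\ge\frac\Lambda4 .
\end{equation}
In the tetris configuration, turn the labels $1,2$ into a pair with axes $(1,m+1)$. With $s=y^2$, put
\begin{equation*}
x_{1,2}=\sqrt{\tau-s/2}\;e_1\pm\frac y{\sqrt2}\,e_{m+1}.
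\end{equation*}
The axes have mass $1$ if and only if the $j$-th pair has masses $a_j+s$ and $2\tau-a_j-s$ for $j\le m$, and its original masses for $j>m$. These masses are positive since $s\le\tau/4$, so they determine the angles locally. The resulting curve $\gamma$ therefore runs in a one-dimensional component of $F$, and Lemma~\ref{geodesic} gives (i). Further,
\begin{equation*}
|\gamma'(y)|^2=1+\frac s{2\tau-s}+\sum_{j\le m}\Bigl(\frac s{a_j+s}+\frac s{2\tau-a_j-s}\Bigr).
\end{equation*}
As $a_j\le a_j+s\le2a_j$ and $2\tau-a_j-s\ge b_j$, (ii) follows from \eqref{half} and \eqref{rho}.

For (iii), identify $\lin(e_{m+1},e_m)$ with $\C$ by $e_{m+1}=1$ and $e_m=\iu$. This plane is orthogonal to $e_1$. In $x_1$ and $x_2$ replace $e_{m+1}$ by $e^{\iu\psi}$, where $0\le\psi\le\pi$. We compensate by moving only the two landmarks $z_\pm\in\C$ of the $m$-th pair. The traceless part of the real $2\times2$ matrix $zz^t$ corresponds linearly to $z^2$. So the configuration stays standardized if $|z_\pm|^2=\tau$ and
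\begin{equation*}
z_+^2+z_-^2=\omega(\psi):=2b_m-s-se^{2\iu\psi}.
\end{equation*}
Here $\operatorname{Re}\omega\ge2b_m-2s\ge\tau/2$ and $|\omega|\le2b_m\le2\tau(1-1/r)$. Put $\chi=\arg\omega\in(-\frac\pi2,\frac\pi2)$ and $\vartheta=\arccos\bigl(|\omega|/(2\tau)\bigr)$. Then $z_\pm=\sqrt\tau\,e^{\iu(\chi\pm\vartheta)/2}$ is a solution. After a fixed choice of signs and order, it agrees with $\gamma(y)$ at $\psi=0$. It returns to the same values at $\psi=\pi$, so the path ends at $\gamma(-y)$.

From $|\omega'|=2s$ and $\sin^2\vartheta\ge1/r$ we get $|\chi'|\le4s/\tau$ and $|\vartheta'|\le s\sqrt r/\tau$. As $r\ge4$ and $sk\le\frac12$, the squared speed of the path is
\begin{equation*}
s+\frac\tau2\bigl(\chi'^2+\vartheta'^2\bigr)\le s+\frac{s^2k}2\Bigl(\frac{16}r+1\Bigr)\le\frac94s .
\end{equation*}
Its length is thus at most $\frac32\pi y\le5y$.
\end{proof}

The curve $\gamma$ behaves like a meridian through the tip of a paraboloid, and the path in (iii) goes around the tip.

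\begin{theorem}\label{allmetrics}
Let $k>2(d+1)$ be relatively prime to $d+1$, and let $g$ be an invariant metric on $\ty_d^k$.
\begin{enumerate}[label=(\roman*)]
\item If $k>6(d+1)$, then $K_{\min}(g)<0<K_{\max}(g)$.
\item Let $g_T\le g\le L^2g_T$ with $L\ge1$. If $k>6(d+1)$ or $H_d\ge225L^2$, then
\begin{equation*}
\inj(g)\le\frac{270L^3}{\sqrt\Lambda}\qquad\text{and}\qquad K_{\max}(g)\ge\frac\Lambda{(110L^3)^2}.
\end{equation*}
\end{enumerate}
For fixed $L$, the last condition in (ii) excludes only finitely many pairs $(d,k)$.
\end{theorem}

\begin{proof}
Let $k>6r$. In the tetris configuration every axis then has at least four single labels. Choose $j$ with $a_j=1/k$. We form two new pairs with axes $(j,j+1)$, so that three pairs have these axes. Let $\varphi_1,\varphi_2,\varphi_3$ be their angles. The masses of all other pairs are determined by the pattern, and their angles are locally constant on $F$.

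If one new pair is taken from axis $j$ and one from axis $j+1$, the remaining condition is $\sum_i\cos^2\varphi_i=1+\frac1{2r}$. Below this level, the Morse function $\sum_i\cos^2\varphi_i$ on $(\R/2\pi\Z)^3$ has $8$ critical points of index $0$, $24$ of index $1$, and no others. So the level surface has Euler characteristic $2(8-24)<0$. Lemma~\ref{geodesic} and the Gauss--Bonnet theorem give $K_{\min}(g)<0$.

If both new pairs are taken from axis $j+1$, the condition is $y_1^2+y_2^2+y_3^2=1/k$ for $y_i=\sqrt{2\tau}\cos\varphi_i$. The components of $F$ are spheres, so $K_{\max}(g)>0$. This proves (i).

On such a sphere the Tyler metric is $\sum_i\frac{2\tau}{2\tau-y_i^2}\,dy_i^2\le\frac43\sum_idy_i^2$. Its equator $y_3=0$ belongs to the pattern with only one new pair, if the third pair is a new one, and so it is a closed geodesic. For $g\le L^2g_T$, the area of the sphere and the length of the equator give
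\begin{equation*}
K_{\max}(g)\ge\frac{3k}{4L^2},\qquad\inj(g)\le\frac{4L}{\sqrt k}.
\end{equation*}
If $H_d<225L^2$, then $k>\Lambda/(450L^2)$, and these bounds imply (ii).

Now let $H_d\ge225L^2$, with any $k>2r$. Then $d\ge3$, and $y_0=15L/\sqrt\Lambda$ satisfies $y_0^2\le1/(2k)$. Let $\ell$ be the $g$-length of the geodesic $\pi\circ\gamma$ on $[-y_0,y_0]$. By Lemma~\ref{shortcut}(ii),
\begin{equation*}
5Ly_0<y_0^2\sqrt{\Lambda/8}\le\ell\le L\bigl(2\sqrt2\,y_0+y_0^2\sqrt\Lambda\bigr)\le\frac{268L^3}{\sqrt\Lambda}.
\end{equation*}
By Lemma~\ref{shortcut}(iii), its end points are joined by a path of $g$-length at most $5Ly_0$. So the geodesic is not minimizing, which gives the bound for $\inj(g)$.

For the curvature we use Klingenberg's homotopy argument. For $0\le y\le y_0$, replace the part of the geodesic over $[-y,y]$ by the projection of the path from Lemma~\ref{shortcut}(iii). This is a homotopy with fixed ends through curves of length at most $\ell+5Ly_0\le343L^3/\sqrt\Lambda$. Suppose that $K_{\max}(g)<\Lambda/(110L^3)^2$. Then the exponential map at the initial point is a local diffeomorphism on the open ball of radius $110\pi L^3/\sqrt\Lambda$, and $110\pi>343$. By the Gauss lemma, the whole homotopy lifts to this ball with initial point $0$. The lifts have a common end point, whose norm is at most the length of each curve. For $y=0$ the lift is radial, so this norm is $\ell$. But the curve for $y=y_0$ is shorter than $\ell$, a contradiction.
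\end{proof}

For the Tyler metric there is a matching lower bound.

\begin{theorem}\label{radius}
There is an absolute constant $C$ such that, whenever $k>2(d+1)$ is relatively prime to $d+1$,
\begin{equation*}
\frac1{\sqrt{2kH_d}}\le\inj(g_T)\le\frac C{\sqrt{2kH_d}} .
\end{equation*}
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{allmetrics}(ii) with $L=1$, after enlarging $C$ to cover the finitely many excluded manifolds, which are compact.

By Klingenberg's lemma, a compact manifold with $K\le\kappa$, $\kappa>0$, has injectivity radius at least the minimum of $\pi/\sqrt\kappa$ and half the length of a shortest closed geodesic. By Theorem~\ref{upper} we may take $\kappa=2\Lambda$. It remains to show that closed geodesics have length at least $2/\sqrt\Lambda$. Lift one to a unit speed geodesic $\Pi(t)$ in $N$.

If the lift is not closed, it joins $\Pi$ to $D\Pi D$, where $D$ is $-1$ on a set $I$ with $0<|I|<k$. By \eqref{cut} and Lemma~\ref{fraction}, applied to the eigenvalues of $S_I$, its squared length is at least
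\begin{equation*}
\tfrac12|D\Pi D-\Pi|^2=4\tr\bigl(S_I(\Id-S_I)\bigr)\ge\frac{4(k-1)}{k^2}\ge\frac4\Lambda .
\end{equation*}
If the lift is closed, write $\Pi=PP^t$ for a horizontal geodesic $P(t)$ in $M$. By \eqref{IIbound} and \eqref{rho}, $|\ddot P|^2\le1/\tau+\Lambda\le\frac54\Lambda$. From $P^t\dot P=0$ we get $P^t\ddot P=-\dot P^t\dot P$, and hence
\begin{equation*}
\tfrac12|\ddot\Pi|^2=|\ddot P|^2+3|\dot P^t\dot P|^2\le\tfrac54\Lambda+3\le2\Lambda .
\end{equation*}
By Fenchel's theorem, a closed curve in Euclidean space has total curvature at least $2\pi$. So the length is at least $2\pi/\sqrt{2\Lambda}>2/\sqrt\Lambda$.
\end{proof}

Recall that a Fr\'echet mean of a distribution minimizes the expected squared distance.

\begin{corollary}\label{means}
Under the assumptions of Theorem~\ref{radius}, every distribution on $(\ty_d^k,g_T)$ supported in a ball of radius less than $\frac12\Lambda^{-1/2}$ has a unique Fr\'echet mean. There are two shapes at distance at most $2C\Lambda^{-1/2}$ whose uniform distribution has more than one.
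\end{corollary}

\begin{proof}
On a complete manifold with $K\le\kappa$, the mean is unique for supports in a ball of radius less than $\frac12\min\{\inj,\pi/\sqrt\kappa\}$ \cite{Afs}. This gives the first claim. The points joined to a given point by at least two minimizing geodesics are dense in its cut locus \cite{Bis}. So there is such a pair at distance at most $2\inj(g_T)$. The midpoints of the two geodesics are distinct, and both are means.
\end{proof}

\section{Splittable shapes}\label{split}

If $k$ and $r$ have a common divisor greater than $1$, there are standardized configurations whose projection $\Pi$ is block diagonal. They represent the splittable Tyler standardizable shapes of \cite{HKK}.

\begin{theorem}\label{unbounded}
Let $k\ge d+3$, $k>4$ and $\gcd(k,d+1)>1$. There is a splittable Tyler standardizable shape in every neighborhood of which the sectional curvature of $g_T$ is unbounded below, and also unbounded above if $k>6$. Hence $g_T$ does not extend to a $C^2$ Riemannian metric on the space of Tyler standardizable shapes, for any differentiable structure extending that of $\ty_d^k$.
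\end{theorem}

\begin{proof}
Put $c=\gcd(k,r)$, $(k_1,r_1)=(k/c,r/c)$ and $(k_2,r_2)=(k-k_1,r-r_1)$. By \cite[Lemmas~4.2 and~4.4]{DS}, there are indecomposable $k_i\times k_i$ projections $\Pi_i$ of rank $r_i$ with constant diagonal $\tau$. Let $\Pi_0=\Pi_1\oplus\Pi_2$. We work in the Grassmannian of projections of rank $r$, with the metric $\frac12|d\Pi|^2$.

For diagonal $V$, the function $\tr(V\Pi)$ is critical at $\Pi$ exactly when $V$ commutes with $\Pi$. At $\Pi_0$ this means that $V$ is scalar on each block. Omit one label from each block. The remaining $k-2$ equations $\Pi_{ii}=\tau$ then define a submanifold $N'$ near $\Pi_0$. In $N'$, the projections with constant diagonal are the zeros of
\begin{equation*}
f(\Pi)=\sum_{i\le k_1}\Pi_{ii}-r_1 .
\end{equation*}
At a regular zero of $f|_{N'}$, only scalar diagonal matrices commute with $\Pi$. So near such a zero, $N$ is the hypersurface $f=0$ in $N'$.

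The tangent space of the Grassmannian at $\Pi_0$ is $\Hom(\im\Pi_0,\ker\Pi_0)$. Its subspaces
\begin{equation*}
W_+=\Hom(\im\Pi_2,\ker\Pi_1),\qquad W_-=\Hom(\im\Pi_1,\ker\Pi_2)
\end{equation*}
are tangent to $N'$, since they change only the off-diagonal blocks to first order. The function $f$ is critical at $\Pi_0$, and its Hessian on $W_\pm$ is $\pm2$ times the metric. Both spaces have dimension
\begin{equation*}
n=(c-1)\cdot\frac rc\cdot\frac{k-r}c .
\end{equation*}
We have $n=1$ only for $k=4$, and $n=2$ only for $k=6$.

Choose a surface in $N'$ through $\Pi_0$ whose tangent plane is spanned by a vector of $W_+$ and a vector of $W_-$. On it $f$ has a non-degenerate saddle. By the Morse lemma, there are regular zeros $\Pi\to\Pi_0$. Extend $W_\pm$ continuously to subspaces of $T_\Pi N'$. Close to $\Pi_0$, the Hessian of $f|_{N'}$ is at least $1$ on the unit vectors of $W_+$ and at most $-1$ on those of $W_-$. As $n\ge2$, each of the two spaces contains a unit vector tangent to $N$. For the plane they span, the Gauss equation gives
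\begin{equation*}
K\le K_{N'}-|\nabla f|^{-2},
\end{equation*}
where the gradient and its norm are taken in $N'$. Since $K_{N'}$ is bounded and $\nabla f\to0$, we have $K\to-\infty$. If $n\ge3$, then $W_+$ contains a plane tangent to $N$, and there $K\ge K_{N'}+|\nabla f|^{-2}\to\infty$.

The last claim follows because the curvature of a $C^2$ metric is locally bounded.
\end{proof}

\begin{example}
For $d=1$ and even $k$, the shape in the proof has two clusters of $k/2$ landmarks. It is the degenerate polygon of Section~\ref{line}, and $n=k/2-1$. For $k=4$ the shape space is one-dimensional and has no sectional curvature. This is why the obstruction cannot be seen in the running example of \cite{HKK}.
\end{example}

\section{Discussion}

For $k>2(d+1)$ relatively prime to $d+1$, the single number $2kH_d$ governs the Tyler metric. It is the asymptotic size of both curvature extremes. Its inverse square root is the order of the injectivity radius, and of the largest radius which guarantees a unique mean. By Theorem~\ref{allmetrics}, invariant changes of the metric with a given bound on the distortion cannot improve the order of the largest curvature or of the injectivity radius. If $k>4$ and $d+1$ have a common divisor, there is no lower curvature bound at all.

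These are worst-case results, and our extremal shapes have many coinciding landmarks. They do not rule out better local estimates near well-spread configurations. We have not optimized the numerical constants other than the coefficient $2$ of $kH_d$. It remains open whether $\sqrt{kH_d}\,\inj(g_T)$ has a limit as $d\to\infty$. It is also open whether an invariant metric far from $g_T$ can have an essentially larger ratio of injectivity radius to diameter.

\end{document}
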